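\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\numberwithin{equation}{section}

\begin{document}
\title{The min-max spectrum of the maxcut functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The simple iterative algorithm of Shao, Zhang and Zhang treats maxcut as the maximization of the total variation of a vector divided by its sup norm. This quotient has $n$ min-max eigenvalues $c_1\le\dots\le c_n$, where $c_2$ is twice the mincut and $c_n$ is twice the maxcut. We determine all of them up to a factor of $4$. Every weighted graph satisfies $h_k/4\le c_k\le h_k$ for every $k$, where $h_k$ is the least total boundary of $k$ disjoint nonempty vertex sets and is computable in polynomial time. For the Lov\'asz extension of an arbitrary symmetric submodular or even bisubmodular function, $c_k$ is within a factor of $8$ of the smallest maxcut value of $k$ terminals. Both results come from a greedy maxcut procedure, run as a decision tree, which bounds the homotopy dimension of all sublevel sets at once.
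\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with nonnegative weights $w_{ij}$, and let $\cut(S)$ be the weight of the edges leaving $S\subset V$. Put
\begin{equation}\label{eq:F}
I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad
F(\vec x)=\frac{I(\vec x)}{\norm{\vec x}}.
\end{equation}
The maximum of $F$ is twice the maxcut. Shao, Zhang and Zhang \cite{SZZ} built a rounding-free algorithm on this identity, as part of a program that replaces cut problems by equivalent continuous ones. Since $F$ is even and homogeneous of degree zero, its maximum is the last of $n$ critical values
\begin{equation}\label{eq:ck}
c_k=\inf_{\gamma(Z)\ge k}\ \max_{\vec x\in Z}F(\vec x),\qquad k=1,\dots,n.
\end{equation}
Here $Z$ runs over the compact symmetric subsets of $\R^n\setminus\{\vec0\}$, and $\gamma$ is the Krasnoselskii genus. These are the variational eigenvalues of the graph $(1,\infty)$-Laplacian.

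The two ends of this spectrum are understood: Jost and Zhang \cite{JZ} showed that the second eigenvalue gives the mincut, just as the last gives the maxcut. In between, there are upper bounds obtained by testing on indicator vectors \cite[Section~7.1.3]{TZ} and Courant-type nodal domain theorems \cite[Section~5]{SYZZ}. To our knowledge no matching lower bound has been given, so it was not known which feature of the graph $c_k$ measures. The corresponding question for the linear Laplacian is answered by the higher-order Cheeger inequalities \cite{LOT}, which lose a square root and a factor growing with $k$. For the $1$-Laplacian there is an exact answer on forests \cite{MZ}.

This paper answers the question for $F$, with a loss that depends on neither $k$ nor the graph. First, let
\begin{equation}\label{eq:hk}
h_k=\min\Big\{\sum_{j=1}^k\cut(S_j):\ S_1,\dots,S_k\subset V\text{ disjoint and nonempty}\Big\}.
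\end{equation}
We prove (see Theorem~\ref{thm:main})
\begin{equation}\label{eq:intro1}
\tfrac14h_k\le c_k\le h_k,\qquad k=1,\dots,n,
\end{equation}
together with a version for signed graphs. Thus $c_k$ is the \emph{minimum} $k$-cut up to an absolute constant, and the whole spectrum can be approximated in polynomial time. The upper bound is attained. We do not determine the best constant in the lower bound, which lies between $1/4$ and $1/2$.

Second, the phenomenon does not need a graph. Replace $I$ by the Lov\'asz extension of any symmetric submodular function, or by the set-pair Lov\'asz extension of any even bisubmodular function. This includes hypergraph cuts, matroid connectivity and mutual information. Choose $k$ terminals, let an adversary assign signs to them, and extend the signs as cheaply as possible. If $\nu_k$ is the cost for the best choice of terminals, then
\begin{equation}\label{eq:intro2}
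\tfrac18\nu_k\le c_k\le\nu_k,\qquad k=1,\dots,n.
\end{equation}

Finally, we prove more than a bound on the genus. Below the level $h_k/4$, respectively $\nu_k/8$, every sublevel set of $F$ has the homotopy type of a complex of dimension at most $k-2$, however large $n$ is.

Several ingredients come from earlier work. Finite models of min-max values appear in \cite{Zha,FG}. Ours is the sign complex of \cite{FHV}, and the upper bound in \eqref{eq:intro2} amounts to the observation there that shattered sets span spheres. Whether shattering conversely controls such topological invariants was asked, for arbitrary concept classes, in \cite{CMW}. The use of decision trees to simplify complexes is due to Kahn, Saks and Sturtevant \cite{KSS} and Forman \cite{For}. Our analysis borrows the hybrid argument for greedy submodular maximization \cite{BFNS,WZ} and the monogamy inequality for minimum cuts \cite{HHM}. The new step is a greedy procedure which keeps its guarantee when an adversary may choose the signs and delete vertices.

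Two results on graphs with mincut $\lambda>0$ are closely related. Beideman, Chandrasekaran and Wang \cite{BCW} showed that a cut of weight at most $\alpha\lambda$ is determined by $O(\alpha)$ terminals. This is a statement about one cut at a time, whereas \eqref{eq:ck} concerns continuous families. The recently announced strong thin tree theorem \cite{Ope} offers another route to the consequence $c_k=\Omega(\lambda k)$ of \eqref{eq:intro1}, with an unspecified constant, by comparing $I$ with the total variation on a tree. We use neither result.

Section~\ref{sec:discrete} turns \eqref{eq:ck} into a finite problem and gives the upper bounds. Section~\ref{sec:greedy} constructs the decision tree and proves the lower bounds. Consequences and examples are collected in Section~\ref{sec:conseq}, and open questions in Section~\ref{sec:conclusion}.

\section{Equivalent discrete problems}
\label{sec:discrete}

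Let $\Sigma=\{0,1,-1\}^V$ be the set of sign vectors, and let $e_u$ be the $u$-th unit vector. Write $\sigma\preceq\tau$ if $\tau_i=\sigma_i$ for all $i\in\supp\sigma$. For $\vec x\in\R^n$ and $\theta\ge0$, define $\vec x^{(\theta)}\in\Sigma$ by
\[
x^{(\theta)}_i=\begin{cases}1,&x_i>\theta,\\-1,&x_i<-\theta,\\0,&\text{otherwise.}\end{cases}
\]
We call a seminorm $N$ on $\R^n$ a \emph{Lov\'asz seminorm} if it satisfies the coarea formula
\begin{equation}\label{eq:coarea}
N(\vec x)=\int_0^\infty N(\vec x^{(\theta)})\,d\theta.
\end{equation}
For $\sigma,\tau\in\Sigma$ put $\sigma\sqcup\tau=(\sigma+\tau)^{(0)}$ and $\sigma\sqcap\tau=(\sigma+\tau)^{(1)}$. Then Eq.~\eqref{eq:coarea} gives
\begin{equation}\label{eq:bisub}
N(\sigma\sqcup\tau)+N(\sigma\sqcap\tau)=N(\sigma+\tau)\le N(\sigma)+N(\tau),
\end{equation}
so $N$ is bisubmodular on $\Sigma$. Conversely, every even bisubmodular function vanishing at $0$ extends by Eq.~\eqref{eq:coarea} to a seminorm, its set-pair Lov\'asz extension \cite{Qi,CSZZ}. The Lov\'asz extension of a symmetric submodular function $f$ with $f(\varnothing)=0$ is the case $N(\vec1_A-\vec1_B)=f(A)+f(B)$. The main example is the total variation of a \emph{signed graph},
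\begin{equation}\label{eq:signed}
N(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-\varepsilon_{ij}x_j|,\qquad\varepsilon_{ij}\in\{\pm1\},
\end{equation}
which is $I$ when all $\varepsilon_{ij}=1$.

From now on $N$ is a Lov\'asz seminorm, $F=N/\norm{\cdot}$, and $c_k$ is given by Eq.~\eqref{eq:ck}. Recall that $\gamma(Z)$ is the least $m\ge0$ for which there is an odd continuous map $Z\to\R^m\setminus\{\vec0\}$. An odd continuous map $Z\to Z'$ implies $\gamma(Z)\le\gamma(Z')$, and $\gamma(\mathbb S^{m-1})=m$ by the Borsuk--Ulam theorem.

Define
\begin{align}
\ell(\sigma)&=\min\{N(\tau):\tau\in\Sigma,\ \tau\succeq\sigma\},\\
\nu(T)&=\max\{\ell(\sigma):\supp\sigma=T\},\qquad \nu_k=\min_{|T|=k}\nu(T),\\
h_k&=\min\Big\{\sum_{j=1}^kN(\tau^j):\ \tau^j\in\Sigma\setminus\{0\}\text{ with disjoint supports}\Big\}.\label{eq:hk2}
\end{align}
The function $\ell$ is even and nondecreasing for $\preceq$. Hence $\nu(T)$ is nondecreasing in $T$. Both $\nu_k$ and $h_k$ are nondecreasing in $k$.

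For disjoint $A,B$ we have $I(\vec1_A-\vec1_B)=\cut(A)+\cut(B)$. So when $N=I$, Eq.~\eqref{eq:hk2} agrees with Eq.~\eqref{eq:hk}, and $\ell(\vec1_A-\vec1_B)$ is twice the least weight of a cut separating $A$ from $B$.

A nonzero $\sigma\in\Sigma$ indexes the face $[\sigma]=\operatorname{conv}\{\sigma_ie_i:i\in\supp\sigma\}$ of the cross-polytope. Let
\[
\Delta_t=\bigcup_{\sigma\ne0,\ \ell(\sigma)\le t}[\sigma],\qquad
X_t=\{\vec x:\norm{\vec x}=1,\ N(\vec x)\le t\}.
\]
As in \cite{SZZ}, put $S^\pm(\vec x)=\{i:x_i=\pm\norm{\vec x}\}$, and let $\vec x^\sharp=\vec1_{S^+(\vec x)}-\vec1_{S^-(\vec x)}$. Since $\vec x^{(\theta)}\succeq\vec x^\sharp$ for $\theta<\norm{\vec x}$, Eq.~\eqref{eq:coarea} yields
\begin{equation}\label{eq:peak}
F(\vec x)\ge\ell(\vec x^\sharp).
\end{equation}

\begin{theorem}[finite model]\label{thm:model}
The sublevel set $X_t$ is homotopy equivalent to $\Delta_t$, and
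\begin{equation}\label{eq:model}
c_k=\min\{t:\gamma(\Delta_t)\ge k\}.
\end{equation}
Moreover, every compact symmetric $Z\subset\R^n\setminus\{\vec0\}$ with $\gamma(Z)\ge k$ contains a point with $\ell(\vec x^\sharp)\ge c_k$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:coarea}, $N$ is piecewise linear. So $X_t$ is covered by the convex polytopes $X_t\cap\{x_i=s\}$, where $i\in V$ and $s=\pm1$. By Eq.~\eqref{eq:peak} and the definition of $\ell$, a subfamily has a common point exactly when its indices form a sign vector $\sigma$ with $\ell(\sigma)\le t$. The nerve of the cover is therefore $\Delta_t$, and the nerve theorem gives the first assertion.

Denote the right side of Eq.~\eqref{eq:model} by $t_k$, and let $\gamma(Z)\ge k$. After a radial projection we may assume that $\norm{\vec x}=1$ on $Z$. Put $t=\max_Z\ell(\vec x^\sharp)$. We claim that for some $\theta\in(0,1)$,
\[
\ell(\vec x^{(\theta)})\le t\qquad\text{for all }\vec x\in Z.
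\]
Otherwise, by compactness, there are $\theta_j\to1$ and $\vec x_j\to\vec x$ in $Z$ such that $\vec x_j^{(\theta_j)}$ is a fixed $\sigma$ with $\ell(\sigma)>t$. Then $\sigma\preceq\vec x^\sharp$, a contradiction. Now the vector with coordinates $x_i^{(\theta)}(|x_i|-\theta)$, normalized in the $1$-norm, defines an odd continuous map $Z\to\Delta_t$. Hence $t\ge t_k$, and Eq.~\eqref{eq:peak} gives $c_k\ge t_k$.

Conversely, for each face $[\sigma]$ of $\Delta_{t_k}$ choose $\tau(\sigma)\succeq\sigma$ with $N(\tau(\sigma))\le t_k$, in such a way that $\tau(-\sigma)=-\tau(\sigma)$. Send the barycenter of $[\sigma]$ to $\tau(\sigma)$ and extend affinely over the barycentric subdivision. On the simplex of a chain $\sigma^0\prec\dots\prec\sigma^m$, every image point lies in $[-1,1]^n$ and agrees with $\sigma^0$ on $\supp\sigma^0$. By convexity of $N$ we obtain an odd continuous map $\Delta_{t_k}\to X_{t_k}$, so $c_k\le t_k$. The inequality $t\ge t_k$ above is now the last assertion.
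\end{proof}

\begin{cor}\label{cor:upper}
We have $c_k\le\nu_k$ and $c_k\le h_k$.
\end{cor}

\begin{proof}
If $|T|=k$, then $\Delta_{\nu(T)}$ contains the unit sphere of the $1$-norm in $\R^T$, which has genus $k$. If $\tau^1,\dots,\tau^k$ attain $h_k$, then $F\le h_k$ on their linear span by the triangle inequality.
\end{proof}

\section{A greedy decomposition}
\label{sec:greedy}

The complex $\Delta_t$ can have dimension $n-1$ even for $t=0$. We shall pair off faces without changing $\ell$, so that each unpaired $\sigma$ is an approximate maximizer of $\ell$ among the sign vectors with the same support. At low levels the unpaired faces must then be small.

\subsection{Marginal values}

For $W\subset V$ and $\sigma\in\Sigma$ supported in $W$, let
\[
g_W(\sigma)=\min\{N(\tau):\tau\in\Sigma,\ \tau_i=\sigma_i\text{ for all }i\in W\}.
\]
Thus the zeros of $\sigma$ in $W$ are prescribed, while the coordinates outside $W$ are free. The function $g_W$ is even, nonnegative and nondecreasing in $W$. Also $g_W(0)=0$ and $\ell(\sigma)=g_{\supp\sigma}(\sigma)$. For $u\in W\setminus\supp\sigma$ and $s=\pm1$, write
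\[
g_W(se_u\mid\sigma)=g_W(\sigma+se_u)-g_W(\sigma).
\]
Evenness gives $g_W(-se_u\mid-\sigma)=g_W(se_u\mid\sigma)$. We abbreviate $W\setminus\{u\}$ to $W-u$.

\begin{lemma}\label{lem:marg}
Let all sign vectors below be supported in $W$, and let $u\in W\setminus\supp\sigma$.
\begin{enumerate}[(1)]
\item If $\alpha,\beta,\alpha+\beta\in\Sigma$, then $g_W(\alpha+\beta)\le g_W(\alpha)+g_W(\beta)$.
\item $g_W(e_u\mid\sigma)+g_W(-e_u\mid\sigma)\ge0$.
\item If $u\in T\subset W$, $\tau\succeq\sigma$ and $\supp\tau\subset T-u$, then
\[
g_T(se_u\mid\tau)\le g_W(se_u\mid\sigma).
\]
\item $g_{W-u}(\sigma)=g_W(\sigma)+\min\{0,\,g_W(e_u\mid\sigma),\,g_W(-e_u\mid\sigma)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operations $\sqcup$ and $\sqcap$ act coordinatewise. Applying Eq.~\eqref{eq:bisub} to minimizers therefore gives
\[
g_W(\alpha\sqcup\beta)+g_W(\alpha\sqcap\beta)\le g_W(\alpha)+g_W(\beta).
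\]
In (1) we have $\alpha\sqcup\beta=\alpha+\beta$ and $\alpha\sqcap\beta=0$. For (2), use the pair $\sigma+e_u$, $\sigma-e_u$. For (3) with $T=W$, use the pair $\sigma+se_u$, $\tau$.

For general $T$, restrict a minimizer for $g_T(\tau)$ to $W$. This gives $\eta\succeq\sigma$, supported in $W$ and equal to $\tau$ on $T$, with $g_W(\eta)=g_T(\tau)$. By the case already proved,
\[
g_T(\tau+se_u)\le g_W(\eta+se_u)\le g_T(\tau)+g_W(se_u\mid\sigma).
\]
Finally, (4) is minimization over the three values of coordinate $u$.
\end{proof}

\subsection{The decision tree}

A \emph{node} is a pair $(\sigma,U)$ with $\sigma\in\Sigma$ and $U\subset V\setminus\supp\sigma$. At a node we always write
\[
W=\supp\sigma\cup U,\qquad P=g_W(\sigma),\qquad
a(u)=\min_{s=\pm1}g_W(se_u\mid\sigma)\quad(u\in U).
\]
The node represents the block
\[
B(\sigma,U)=\{\tau\in\Sigma:\tau\succeq\sigma,\ \supp\tau\subset W\}.
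\]
The root is $(0,V)$, whose block is $\Sigma$. A node $(\sigma,\varnothing)$ is a leaf, and then $\sigma$ is called \emph{critical}. At any other node we select a \emph{pivot} $u\in U$, by a rule which may depend on the path from the root. There are two scenarios.

\medskip
\noindent$\bullet$ {\bf Free step}: $a(u)\ge0$. The node has three children,
\[
(\sigma,U-u),\qquad(\sigma+e_u,U-u),\qquad(\sigma-e_u,U-u).
\]
We say that $u$ is \emph{deleted} in the first and \emph{signed} in the other two.

\medskip
\noindent$\bullet$ {\bf Forced step}: $a(u)<0$. By Lemma~\ref{lem:marg}(2), exactly one sign $s$ has $g_W(se_u\mid\sigma)<0$. The only child is $(\sigma-se_u,U-u)$. The rest of the block is divided into the pairs
\begin{equation}\label{eq:pairs}
\{\tau,\ \tau+se_u\},\qquad\tau\in B(\sigma,U-u).
\end{equation}

The two members of a pair have the same value of $\ell$. Indeed, let $T=\supp\tau\cup\{u\}$. Parts (3) and (2) of Lemma~\ref{lem:marg} give $g_T(se_u\mid\tau)<0<g_T(-se_u\mid\tau)$, and then part (4) gives
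\begin{equation}\label{eq:same}
\ell(\tau)=g_{T-u}(\tau)=g_T(\tau+se_u)=\ell(\tau+se_u).
\end{equation}

By Lemma~\ref{lem:marg}(4), deletion leaves $P$ unchanged. Signing in a free step raises $P$ by at least $a(u)\ge0$, and a forced step raises $P$ by Lemma~\ref{lem:marg}(2). Consequently,
\begin{equation}\label{eq:mono}
P\le\ell(\sigma^*)\quad\text{at every node on the path to a leaf }(\sigma^*,\varnothing).
\end{equation}

At a node with $\sigma=0$ the step is free. There we always take the subtree below $(-e_u,U-u)$ to be the negative of the subtree below $(e_u,U-u)$. The pivot rules given later are invariant under a global change of sign, so this convention only concerns the breaking of ties.

\begin{theorem}[dimension reduction]\label{thm:morse}
Suppose that every critical $\sigma$ with $\ell(\sigma)\le t$ has $|\supp\sigma|\le k-1$. Then $\gamma(\Delta_t)\le k-1$, and $\Delta_t$ is homotopy equivalent to a CW complex of dimension at most $k-2$ (empty if $k=1$).
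\end{theorem}

\begin{proof}
Call the critical vectors and the pairs \eqref{eq:pairs} \emph{items}. They partition $\Sigma$. List the items of each block recursively. At a free step, take the list of the deletion child and then the lists of the two signed children. At a forced step, take the pairs in order of increasing $|\supp\tau|$ and then the list of the child.

If $\tau'\preceq\tau$ lie in a block, then the item of $\tau'$ comes no later than that of $\tau$. To see this, note that $\tau'_u\in\{0,\tau_u\}$ for the pivot $u$. If both vectors lie in the same child, use induction. If both lie in pairs created at this node, then either the pairs coincide or that of $\tau'$ has smaller support. In the remaining case $\tau'_u=0$ and $\tau$ lies in a child where $u$ has a sign, so $\tau'$ is listed first.

At nodes with $\sigma=0$, interleave the lists of the two signed children so that every item is followed by its negative. The property just proved persists, because vectors in these two children are incomparable. Now discard the critical vector $0$ and all items with $\ell>t$. By Eq.~\eqref{eq:same}, the remaining items partition the faces of $\Delta_t$. Every initial segment of the list is a subcomplex.

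A critical item adds a simplex of dimension at most $k-2$ along its whole boundary. A pair adds $[\tau+se_u]$ and its facet $[\tau]$, when all the other proper faces are already present. Here $\tau\ne0$, since forced steps have $\sigma\ne0$. The simplex $[\tau+se_u]$ deformation retracts onto the union of those other faces, so a pair does not change the homotopy type. This proves the second assertion. The first item must be critical, so $\Delta_t=\varnothing$ if $k=1$.

For $k\ge2$, build an odd map $\Delta_t\to\mathbb S^{k-2}$ along the list. The map extends over a critical simplex because $\mathbb S^{k-2}$ is nonempty and $(k-3)$-connected. It extends over a pair by the retraction. The closed simplices of an item and of its negative are disjoint, so after each extension we may define the map on the negative item by oddness. Hence $\gamma(\Delta_t)\le k-1$.
\end{proof}

\subsection{Pivot selection for Lov\'asz seminorms}

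We control the pivots, but we have to account for every branch of a free step. The idea is to postpone a vertex whenever its worse sign would raise $P$ too little.

Along each path we keep an auxiliary sign vector $\rho$, supported in $U$ and initially $0$. As long as $U\ne\supp\rho$, examine the smallest $u\in U\setminus\supp\rho$ and compute
\[
M=g_W(e_u\mid\sigma+\rho)+g_W(-e_u\mid\sigma+\rho)\ge0.
\]
\begin{enumerate}[(1)]
\item If $M\le4a(u)$, select $u$ as the pivot. The step is free.
\item If $M>4a(u)$, choose $s$ with $g_W(se_u\mid\sigma)=a(u)$ and replace $\rho$ by $\rho-se_u$. We stay at the same node and say that $u$ is \emph{postponed}.
\end{enumerate}
This first phase ends when $U=\supp\rho$. Afterwards $\rho$ is no longer used, and the remaining vertices are taken as pivots in increasing order.

\begin{theorem}[critical vectors are approximate maxcuts]\label{thm:general}
Under this rule, every critical $\sigma^*$ satisfies $\nu(\supp\sigma^*)\le8\ell(\sigma^*)$.
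\end{theorem}

\begin{proof}
Follow the path to $\sigma^*$. Let $T$, $\pi$ and $\bar P$ be the values of $W$, $\sigma+\rho$ and $P$ at the end of the first phase. Then $\supp\pi=T\supset\supp\sigma^*$. List $T$ as $u_1,\dots,u_m$ in the order of examination, and let $W_j$, $M_j$ be the values of $W$, $M$ when $u_j$ was examined. By Eq.~\eqref{eq:mono} it suffices to show
\begin{equation}\label{eq:two}
\nu(T)\le\sum_{j=1}^mM_j\le8\bar P.
\end{equation}

\emph{The first inequality.} Put $s_j=\pi_{u_j}$ and $\pi^j=\sum_{i\le j}s_ie_{u_i}$. When $u_j$ was examined, $\sigma+\rho$ was equal to $\pi^{j-1}$. So
\[
M_j=m_j^++m_j^-,\qquad\text{where }m_j^\pm=g_{W_j}(\pm s_je_{u_j}\mid\pi^{j-1}).
\]
Since $T\subset W_j$, Lemma~\ref{lem:marg}(3) gives $g_T(\pi)\le\sum_jm_j^+$.

Let $\supp\tau=T$, and let $\tau^j$ agree with $\pi$ on $u_1,\dots,u_j$ and with $\tau$ elsewhere. If $\tau_{u_j}=s_j$, then $\tau^{j-1}=\tau^j$. Otherwise put $\zeta=\tau^j-s_je_{u_j}\succeq\pi^{j-1}$. Parts (2) and (3) of Lemma~\ref{lem:marg} give
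\begin{align*}
g_T(\tau^{j-1})-g_T(\tau^j)&=g_T(-s_je_{u_j}\mid\zeta)-g_T(s_je_{u_j}\mid\zeta)\\
&\le2g_T(-s_je_{u_j}\mid\zeta)\le2m_j^-.
\end{align*}
Summing over $j$, we get
\[
\ell(\tau)=g_T(\tau)\le\sum_jm_j^++2\sum_{j:\ \tau_{u_j}=-s_j}m_j^-.
\]
The same inequality holds for $-\tau$, with the complementary index set in the last sum. Averaging the two gives $\ell(\tau)\le\sum_jM_j$.

\emph{The second inequality.} During the first phase consider
\[
\Psi=6g_W(\sigma)+2g_W(\rho)-2g_W(\rho-\sigma).
\]
Initially $\Psi=0$, and always $\Psi\le8g_W(\sigma)=8P$ by Lemma~\ref{lem:marg}(1). Since $\rho-\sigma\succeq-\sigma$, the examined vertex $u$ satisfies
\begin{equation}\label{eq:mirror}
g_W(-se_u\mid\rho-\sigma)\le g_W(-se_u\mid-\sigma)=g_W(se_u\mid\sigma),\qquad s=\pm1.
\end{equation}
There are three cases.

If $u$ is deleted, then $P$ is unchanged. Since $\rho\preceq\rho-\sigma$, parts (3) and (4) of Lemma~\ref{lem:marg} show that $g_W(\rho-\sigma)$ drops at least as much as $g_W(\rho)$. So $\Psi$ does not decrease.

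If $u$ is signed with sign $s$, then by Eq.~\eqref{eq:mirror} the increase of $\Psi$ is
\[
6g_W(se_u\mid\sigma)-2g_W(-se_u\mid\rho-\sigma)\ge4g_W(se_u\mid\sigma)\ge4a(u)\ge M.
\]

If $u$ is postponed and $s$ is the chosen sign, then Lemma~\ref{lem:marg}(3) gives
\[
g_W(-se_u\mid\rho)\ge g_W(-se_u\mid\sigma+\rho)=M-g_W(se_u\mid\sigma+\rho)\ge M-a(u).
\]
With Eq.~\eqref{eq:mirror}, the increase of $\Psi$ is
\[
2g_W(-se_u\mid\rho)-2g_W(-se_u\mid\rho-\sigma)\ge2M-4a(u)\ge M.
\]

The set $T$ consists of the vertices signed or postponed in the first phase. At its end we therefore have $\sum_jM_j\le\Psi\le8\bar P$, which proves Eq.~\eqref{eq:two}.
\end{proof}

\subsection{Pivot selection for graphs}

In this subsection $N$ is given by Eq.~\eqref{eq:signed}. At a node $(\sigma,U)$ put
\[
d(u)=g_W(e_u),\qquad D=\sum_{u\in U}d(u).
\]
In an unsigned graph, $d(u)$ is the least weight of a cut isolating $u$ from $W-u$. The next lemma says that the vertices already signed cannot lower the marginal values of too many others.

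\begin{lemma}\label{lem:monogamy}
At every node, $\sum_{u\in U}\big(d(u)-a(u)\big)\le2P$.
\end{lemma}

\begin{proof}
Form the double cover on $V\times\{\pm1\}$, joining $(i,s)$ to $(j,\varepsilon_{ij}s)$ with weight $w_{ij}$. A vertex set $Y$ of the cover defines a sign vector by $\tau_i=\vec1_Y(i,1)-\vec1_Y(i,-1)$, and
\[
\tau_i-\varepsilon_{ij}\tau_j=\big(\vec1_Y(i,1)-\vec1_Y(j,\varepsilon_{ij})\big)-\big(\vec1_Y(i,-1)-\vec1_Y(j,-\varepsilon_{ij})\big).
\]
Hence $N(\tau)\le\cut(Y)$. Equality holds if $Y$ is the set $\tilde\tau=\{(i,\tau_i):i\in\supp\tau\}$, because then the two brackets cannot be equal and nonzero. It follows that
\[
g_W(\alpha)=\min\{\cut(Y):Y\cap(W\times\{\pm1\})=\tilde\alpha\}.
\]

We now repeat the argument of \cite{HHM}. Write $g=g_W$. Let $\alpha,\beta$ have disjoint supports in $U$, and let $Y_1,Y_2,Y_3$ be optimal for $\sigma+\alpha$, $\sigma+\beta$, $\alpha+\beta$. The sets
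\[
(Y_1\cap Y_2)\setminus Y_3,\quad(Y_1\cap Y_3)\setminus Y_2,\quad(Y_2\cap Y_3)\setminus Y_1,\quad Y_1\cup Y_2\cup Y_3
\]
are feasible for $\sigma$, $\alpha$, $\beta$ and $\sigma+\alpha+\beta$, respectively.

Label each vertex of the cover by its membership pattern in $\{0,1\}^3$. The first three sets and the complement of the fourth correspond to the four patterns of even weight. An edge whose ends have different patterns lies in as many of these four cuts as it has even ends. This number is at most the Hamming distance of the patterns, which counts the cuts among $Y_1,Y_2,Y_3$ containing the edge. Thus
\[
g(\sigma)+g(\alpha)+g(\beta)+g(\sigma+\alpha+\beta)\le g(\sigma+\alpha)+g(\sigma+\beta)+g(\alpha+\beta).
\]
With $J(\alpha)=g(\sigma)+g(\alpha)-g(\sigma+\alpha)$, this reads $J(\alpha)+J(\beta)\le J(\alpha+\beta)$. Lemma~\ref{lem:marg}(1) also gives $g(\alpha)\le g(\sigma+\alpha)+g(-\sigma)$, so $J(\alpha)\le2P$. If $s_u$ attains $a(u)$, we conclude that
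\[
\sum_{u\in U}\big(d(u)-a(u)\big)=\sum_{u\in U}J(s_ue_u)\le J\Big(\sum_{u\in U}s_ue_u\Big)\le2P.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:monogamy}, the numbers $Da(u)-(D-2P)d(u)$ have a nonnegative sum over $U$. So we can always select a pivot with
\begin{equation}\label{eq:rule}
D\,a(u)\ge(D-2P)\,d(u).
\end{equation}

\begin{theorem}[critical vectors on graphs]\label{thm:graph}
Under the rule \eqref{eq:rule}, every critical $\sigma^*\ne0$ with support $T$ satisfies
\[
h_{|T|}\le\sum_{u\in T}g_T(e_u)\le4\ell(\sigma^*).
\]
\end{theorem}

\begin{proof}
Put $r(u)=g_T(e_u)$ and $R_0=\sum_{u\in T}r(u)$.

\emph{The first inequality.} For $u\in T$ choose a minimizer $\tau^u$ for $g_T(e_u)$ with smallest support. It suffices to show that these supports are disjoint. Suppose that those of $\tau^u$ and $\tau^v$ meet, where $u\ne v$. Set both vectors to zero on the intersection. The intersection avoids $T$, so both remain feasible.

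On the pairs $z_i=(\tau^u_i,\tau^v_i)\in\{0,\pm1\}^2$, this operation sends the four corners of the grid to the origin and fixes the other five points. That map is odd. It does not increase distances in the $1$-norm, as one checks on adjacent grid points. Therefore
\[
N(\tau^u)+N(\tau^v)=\sum_{\{i,j\}\in E}w_{ij}\|z_i-\varepsilon_{ij}z_j\|_1
\]
does not increase. Both new vectors are then minimizers with smaller supports, a contradiction.

\emph{The second inequality.} Suppose that $\ell(\sigma^*)<R_0/4$. Then $R_0>0$, and by Eq.~\eqref{eq:mono} we have $P<R_0/4$ along the path to $\sigma^*$. At a node of this path put $R=\sum_{u\in T\cap U}r(u)$. Since $T\subset W$, we have $r(u)\le d(u)$ on $T\cap U$, and so $R\le D$. We show by induction that
\begin{equation}\label{eq:inv}
R\ge\frac{R_0}{2}\qquad\text{and}\qquad P\ge\frac{R(R_0-R)}{R_0}
\end{equation}
at every node of the path. This is impossible at the leaf, where $R=0$.

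At the root $R=R_0$, and Eq.~\eqref{eq:inv} holds. Suppose that it holds at a node with pivot $u$. Then $D\ge R>2P$, so Eq.~\eqref{eq:rule} gives
\[
a(u)\ge d(u)(1-2P/R)\ge0,
\]
and the step is free. If $u$ is deleted, then $u\notin T$, and neither $P$ nor $R$ changes.

If $u$ is signed, then $u\in T$. Let $q=\min\{r(u),R-R_0/2\}$, so that $0\le q\le R/2$ and $q\le d(u)$. The new value $P'$ of $P$ satisfies
\begin{align*}
P'&\ge P+q\Big(1-\frac{2P}{R}\Big)=P\Big(1-\frac{2q}{R}\Big)+q\\
&\ge\frac{(R-2q)(R_0-R)}{R_0}+q=\frac{(R-q)(R_0-R+q)+q^2}{R_0}.
\end{align*}
If $q=R-R_0/2$, this gives $P'\ge R_0/4$, which is excluded. Hence $q=r(u)$, the new value of $R$ is $R-q\ge R_0/2$, and Eq.~\eqref{eq:inv} holds at the child.
\end{proof}

The two pivot rules now give the main result.

\begin{theorem}[the whole spectrum]\label{thm:main}
Let $1\le k\le n$.
\begin{enumerate}[(1)]
\item For every Lov\'asz seminorm, $\nu_k/8\le c_k\le\nu_k$.
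\item For every weighted signed graph, and in particular for the maxcut functional \eqref{eq:F}, $h_k/4\le c_k\le h_k$.
\end{enumerate}
If $t<\nu_k/8$ in case (1), or $t<h_k/4$ in case (2), then $X_t$ is homotopy equivalent to a CW complex of dimension at most $k-2$.
\end{theorem}

\begin{proof}
The upper bounds are Corollary~\ref{cor:upper}. Use the tree of Theorem~\ref{thm:general} in case (1) and that of Theorem~\ref{thm:graph} in case (2). A critical vector with at least $k$ nonzero coordinates then has $\ell\ge\nu_k/8$, respectively $\ell\ge h_k/4$. So Theorem~\ref{thm:morse} applies at every smaller level $t$, and Theorem~\ref{thm:model} gives the remaining assertions.
\end{proof}

\section{Consequences and examples}
\label{sec:conseq}

\subsection{Cuts, multiplicities and landscapes}

In the first four corollaries $N=I$. Let $\kappa_k$ be the minimum $k$-cut, that is, the least weight of the edges between the parts of a partition of $V$ into $k$ nonempty sets. Write $\lambda=\kappa_2$.

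\begin{cor}[minimum $k$-cut]
We have $\kappa_k/4\le c_k\le2\kappa_k$. All of $c_1,\dots,c_n$ can be approximated within a factor of $4$ in polynomial time.
\end{cor}

\begin{proof}
An optimal partition gives $h_k\le2\kappa_k$. Adding the uncovered vertices to $S_k$ in Eq.~\eqref{eq:hk} gives $\kappa_k\le h_k$. Nagamochi and Kamidoi \cite{NK} proved that the minimum in Eq.~\eqref{eq:hk} can be found in polynomial time, with $k$ part of the input.
\end{proof}

\begin{cor}[growth and multiplicity]\label{cor:growth}
If $j\le k$, then $c_k\ge\frac{k}{4j}c_j$. In particular, $c_j=c_k>0$ implies $k\le4j$. If $d_{\max}$ is the largest weighted degree, then
\[
\lambda k/4\le c_k\le d_{\max}k,\qquad2\le k\le n.
\]
\end{cor}

\begin{proof}
Keeping the $j$ cheapest sets in Eq.~\eqref{eq:hk} shows that $h_j/j\le h_k/k$. Hence $c_k\ge h_k/4\ge kh_j/(4j)\ge kc_j/(4j)$. For $k\ge2$ each set in Eq.~\eqref{eq:hk} costs at least $\lambda$, while a singleton costs at most $d_{\max}$.
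\end{proof}

The linear Laplacian has no such multiplicity bound: on $K_n$ its second and last eigenvalues coincide.

\begin{cor}[alternation]
Every $k$-dimensional subspace of $\R^n$ contains a vector $\vec x\ne\vec0$ such that every cut separating $S^+(\vec x)$ from $S^-(\vec x)$ has weight at least $h_k/8$.
\end{cor}

\begin{proof}
Apply the last assertion of Theorem~\ref{thm:model} to the unit sphere of the subspace, and use $c_k\ge h_k/4$.
\end{proof}

On a path with unit weights, the least weight of such a cut counts the alternations of $\vec x$ between $\norm{\vec x}$ and $-\norm{\vec x}$. Up to the constant, the corollary therefore extends the zigzag theorem of \cite{CFPTT} from paths to all weighted graphs.

\begin{cor}[landscape]
If $\lambda>0$ and $\alpha\ge1$, then the complex $\Delta_{2\alpha\lambda}$ generated by the cuts of weight at most $\alpha\lambda$ has genus at most $8\alpha$. If $t<h_k/4$, then the superlevel set $\{\vec x:\norm{\vec x}=1,\ F(\vec x)>t\}$ has zero reduced homology in all degrees up to $n-k-1$.
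\end{cor}

\begin{proof}
If the genus is $m\ge2$, then $\lambda m/4\le c_m\le2\alpha\lambda$ by Corollary~\ref{cor:growth} and Eq.~\eqref{eq:model}. By Alexander duality, the $i$-th reduced homology of the superlevel set is $\tilde H^{n-2-i}(X_t)$. By Theorem~\ref{thm:main} this vanishes when $n-2-i\ge k-1$.
\end{proof}

\begin{cor}[genus and shattering]
Let $N$ be a Lov\'asz seminorm. If $\gamma(\Delta_t)\ge k$, then there are $k$ coordinates on which the sign vectors with $N\le8t$ realize all $2^k$ patterns of $\pm1$.
\end{cor}

\begin{proof}
We have $\nu_k\le8c_k\le8t$.
\end{proof}

\subsection{Quality of the bounds}

\emph{The constants.} The upper bound in Eq.~\eqref{eq:intro1} is an equality for $k=2$, where both sides are $2\lambda$. On $K_n$ we have $c_n=2\lfloor n^2/4\rfloor$ and $h_n=n(n-1)$. So $1/4$ cannot be replaced by a constant larger than $1/2$.

\emph{The bound by $h_k$ needs a graph.} For a single hyperedge, $N(\vec x)=\max_ix_i-\min_ix_i$. Then $c_k\le2$, whereas $h_k\ge k$ for $k\ge2$. This is why Theorem~\ref{thm:main}(1) is stated with $\nu_k$.

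\emph{The bound by $\nu_k$ fails for general seminorms.} Let $\vec v_1,\dots,\vec v_n$ be a $\frac12$-net of the Euclidean unit sphere in $\R^k$, let $A$ be the matrix with these rows, and put
\[
N(\vec x)=\min_{\vec y\in\R^k}\big(\|\vec y\|_2+\sqrt k\,\norm{\vec x-A\vec y}\big).
\]
Since $N(A\vec y)\le\|\vec y\|_2\le2\norm{A\vec y}$, we have $c_k\le2$. If $|T|=k$, averaging over signs gives $\sigma\in\{\pm1\}^T$ with $\|\sum_{i\in T}\sigma_i\vec v_i\|_2\le\sqrt k$. Whenever $\vec x$ agrees with $\sigma$ on $T$,
\[
k=\sum_{i\in T}\sigma_ix_i\le\sqrt k\,\|\vec y\|_2+k\norm{\vec x-A\vec y}\qquad\text{for all }\vec y.
\]
Hence $\nu_k\ge\sqrt k$. Convexity alone therefore gives no constant in Theorem~\ref{thm:main}(1).

\section{Conclusion and outlook}
\label{sec:conclusion}

The correspondence between cuts and the quotient $I(\vec x)/\norm{\vec x}$ extends from the mincut and the maxcut to every min-max eigenvalue, at the price of a factor of $4$. With a factor of $8$ it extends to every even convex set-pair Lov\'asz extension. These results describe the landscape on which the iteration of \cite{SZZ} runs; they do not give an approximation ratio for that iteration.

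Two questions remain. The first is whether $c_k\ge h_k/2$ on every graph. For $k=n$ this is the familiar fact that some cut contains half of the total weight. The second is whether a comparison independent of $k$ and $n$ holds for $I(\vec x)/\|\vec x\|_p$ with $1<p<\infty$. The natural candidate replaces the sum in Eq.~\eqref{eq:hk} by the $\frac{p}{p-1}$-norm of the numbers $\cut(S_j)/|S_j|^{1/p}$.

\begin{thebibliography}{CFPTT09}

\bibitem[BCW23]{BCW}
C.~Beideman, K.~Chandrasekaran, and W.~Wang.
\newblock Approximate minimum cuts and their enumeration.
\newblock In {\em Symposium on Simplicity in Algorithms (SOSA)}, 2023.

\bibitem[BFNS15]{BFNS}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
\newblock A tight linear time $(1/2)$-approximation for unconstrained submodular maximization.
\newblock {\em SIAM J. Comput.}, 44:1384--1402, 2015.

\bibitem[CFPTT09]{CFPTT}
I.~Chalendar, E.~Fricain, A.~I. Popov, D.~Timotin, and V.~G. Troitsky.
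\newblock Finitely strictly singular operators between James spaces.
\newblock {\em J. Funct. Anal.}, 256:1258--1268, 2009.

\bibitem[CMW25]{CMW}
B.~Chornomaz, S.~Moran, and T.~Waknine.
\newblock Spherical dimension.
\newblock In {\em Conference on Learning Theory (COLT)}, 2025.

\bibitem[CSZZ21]{CSZZ}
K.~C. Chang, S.~Shao, D.~Zhang, and W.~Zhang.
\newblock Lov\'asz extension and graph cut.
\newblock {\em Commun. Math. Sci.}, 19:761--786, 2021.

\bibitem[FG26]{FG}
J.~Fern\'andez Goycoolea.
\newblock The centered $\ell_1$ min-max spectrum of a graph.
\newblock {\em arXiv:2612.18389}, 2026.

\bibitem[FHV26]{FHV}
F.~Frick, K.~Hosseini, and A.~Vasileuski.
\newblock A $\mathbb Z_2$-topological framework for sign-rank lower bounds.
\newblock {\em arXiv:2604.01510}, 2026.

\bibitem[For00]{For}
R.~Forman.
\newblock Morse theory and evasiveness.
\newblock {\em Combinatorica}, 20:489--504, 2000.

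\bibitem[HHM13]{HHM}
P.~Hayden, M.~Headrick, and A.~Maloney.
\newblock Holographic mutual information is monogamous.
\newblock {\em Phys. Rev. D}, 87:046003, 2013.

\bibitem[JZ21]{JZ}
J.~Jost and D.~Zhang.
\newblock Discrete-to-continuous extensions: Lov\'asz extension, optimizations and eigenvalue problems.
\newblock {\em arXiv:2106.03189}, 2021.

\bibitem[KSS84]{KSS}
J.~Kahn, M.~Saks, and D.~Sturtevant.
\newblock A topological approach to evasiveness.
\newblock {\em Combinatorica}, 4:297--306, 1984.

\bibitem[LOT14]{LOT}
J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan.
\newblock Multiway spectral partitioning and higher-order Cheeger inequalities.
\newblock {\em J. ACM}, 61(6):37, 2014.

\bibitem[MZ25]{MZ}
Z.~Meng and D.~Zhang.
\newblock Combinatorial Courant--Fischer--Weyl minimax principle on Cheeger $k$-constants of weighted forests.
\newblock {\em arXiv:2510.06301}, 2025.

\bibitem[NK07]{NK}
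H.~Nagamochi and Y.~Kamidoi.
\newblock Minimum cost subpartitions in graphs.
\newblock {\em Inform. Process. Lett.}, 102:79--84, 2007.

\bibitem[Ope26]{Ope}
OpenAI.
\newblock The strong thin tree conjecture.
\newblock Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Qi88]{Qi}
L.~Qi.
\newblock Directed submodularity, ditroids and directed submodular flows.
\newblock {\em Math. Program.}, 42:579--599, 1988.

\bibitem[SYZZ24]{SYZZ}
S.~Shao, C.~Yang, D.~Zhang, and W.~Zhang.
\newblock Equivalent spectral theory for fundamental graph cut problems.
\newblock {\em arXiv:2411.11077}, 2024.

\bibitem[SZZ18]{SZZ}
S.~Shao, D.~Zhang, and W.~Zhang.
\newblock A simple iterative algorithm for maxcut.
\newblock {\em arXiv:1803.06496}, 2018.

\bibitem[TZ22]{TZ}
F.~Tudisco and D.~Zhang.
\newblock Nonlinear spectral duality.
\newblock {\em arXiv:2209.06241}, 2022.

\bibitem[WZ16]{WZ}
J.~Ward and S.~\v{Z}ivn\'y.
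\newblock Maximizing $k$-submodular functions and beyond.
\newblock {\em ACM Trans. Algorithms}, 12(4):47, 2016.

\bibitem[Zha21]{Zha}
D.~Zhang.
\newblock Homological eigenvalues of graph $p$-Laplacians.
\newblock {\em arXiv:2110.06054}, 2021.

\end{thebibliography}

\end{document}
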